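# Suffix Matching with Recurrent Experts: Two Routed Layers Are Necessary and Sufficient at Polylogarithmic Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Yggdrasil (Santoni, 2026) selects each layer's transition from a bank of experts without consulting that layer's own state. Its proven advantage in weights read per step is over dense models, on an artificial counter task. We extend it to the operation behind unbounded $n$-gram models: finding the longest suffix of the input that occurs in a stored corpus of length $N$. For a fixed alphabet and label set, a token layer and two routed layers compute any label of this suffix, on every input, while reading $O(\log^6N)$ bits of weights per step. Storage is polynomial if identical router subtrees are stored once, and quasi-polynomial otherwise. We also prove worst-case lower bounds for models that read $w$ bits of fixed-point weights per step and tolerate state noise of total norm $2^{-w}$. One routed layer needs $w=\Omega(N^{1/10})$. Output-only experts and token-only routers need $w=\Omega(N)$ at any depth. With one shared transition per routed layer, polylogarithmic $w$ takes $\Theta(\log N/\log\log N)$ layers.

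## 1 Introduction

A stored corpus predicts a stream through its longest match, the longest suffix of the stream that occurs in the corpus. This match drives unbounded $n$-gram models (Liu et al., 2024) and dictionary search (Aho & Corasick, 1975). It is a natural test for a model that stores many weights and reads few of them.

The classical algorithms use feedback: the current match is the address of the next table entry. Yggdrasil (Santoni, 2026) forbids feedback so that each layer can be evaluated by a parallel scan. Santoni shows that the architecture still tracks every finite automaton, with one layer for each level of a Krohn–Rhodes cascade. That theorem supplies neither constant depth nor a cheap step for suffix automata. His separation theorem does give polylogarithmic steps, but for a table indexed by a counter, and only against dense models.

We show that the longest match needs no feedback. Two obstacles stand in the way. A short fingerprint can distinguish the substrings of the corpus from each other, but other inputs collide with them. Moreover, the match starts at an unknown position, so its first symbols are mixed with whatever preceded them. One layer of resets, driven by lookups in the corpus, overcomes both.

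**Contributions.** Alphabets and label sets have constant size throughout. *Cost* counts the bits of fixed-point weights read per step and includes a noise tolerance (Section 3). All lower bounds are worst-case.

1. **A constant-depth construction.** Two routed layers solve suffix matching at cost $O(\log^6N)$ (Theorem 1).
2. **Optimality of the depth.** One routed layer needs cost $\Omega(N^{1/10})$ (Theorem 2).
3. **Separations from other sparse models.** Experts that store only outputs, and routers that read only the token, need cost $\Omega(N)$ (Theorem 3).
4. **The price of sharing transitions.** With one transition per routed layer, the depth needed for polylogarithmic cost rises from two to $\Theta(\log N/\log\log N)$ (Theorem 4).

The three restrictions in items 3 and 4 are ablations that Santoni compares experimentally. We separate each of them from the full model on one family of tasks.

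## 2 Background and related work

**String matching.** Dictionary and suffix automata follow pointers from their current state (Aho & Corasick, 1975; Blumer et al., 1985). With a read-only index, one pattern can be matched in constant time and working space per symbol (Clifford et al., 2012), again with feedback. Streaming matchers combine the fingerprints of Karp & Rabin (1987) with doubling lengths (Porat & Porat, 2009; Clifford et al., 2015). We borrow both ingredients. Those matchers are randomised and branch on their own state, whereas ours never errs and is a fixed stack of affine recurrences. The upper bound in Theorem 4 adapts the level-by-level naming of Karp, Miller & Rosenberg (1972).

**Linear recurrences.** State-space models can express $n$-gram rules (Nandakumar et al., 2023) and, with depth depending on the language, all star-free languages (Sarrof et al., 2024). We know of no earlier construction that handles contexts of length $N$, on all inputs, with constant depth and polylogarithmic cost. Our token layer is a linear recurrent unit (Orvieto et al., 2023). We analyse it through Jensen's formula, a device also used in trace reconstruction (De et al., 2017).

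**Lower bounds.** Zubić et al. (2026) bound multi-layer state-space models by summarising a block of input as an affine map. We use the same summary for the token layer. Their bounds concern function composition and allow input-dependent transitions, so they do not distinguish the variants studied here. Theorem 2 uses the sign-rank bound of Forster (2002). Theorem 3 refines the counting argument of Santoni (2026) so that it applies to sparse models.

## 3 Setting

### 3.1 Routed recurrent experts

A model has a token layer $l=0$ and routed layers $l=1,\dots,L$, with states in $\mathbb R^n$ that start at zero. On token $x_t$, layer $l$ selects an expert $r$ and computes

$$h^{(l)}_t=A_rh^{(l)}_{t-1}+c_r[x_t]+U_rW^{(l)}\nu\big(h^{(l-1)}_t\big).$$

Here $\nu$ is RMS normalisation, so $\nu(h)$ is a positive multiple of $h$ with norm at most $\sqrt n$. The token layer takes $r=x_t$ and omits the last term. A routed layer finds $r$ with a binary tree of depth $D$, whose nodes are affine threshold tests on an embedding of $x_t$ and on $\nu(h^{(l-1)}_t)$.

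Each $A_r$ is a diagonal matrix with entries in $[-1,1]$ times a block-diagonal rotation, so $\|A_r\|_2\le1$. The logits are $\beta+\sum_lQ^{(l)}P_rh^{(l)}_t$, where each layer uses its selected expert. The entries of $A_r$ and $c_r[x]$ count as weights. A step reads the shared maps, the embeddings of its token, one path of each tree and one expert per layer.

### 3.2 Suffix tasks and cost

Fix the tokens $\{1,\dots,V\}$, with $V\ge2$, and a finite set of at least two labels. Let $F$ be the set of substrings of a corpus $Z$, including the empty word. The *match* $m_t$ is the longest suffix of $x_1\cdots x_t$ in $F$. A *suffix task* consists of $Z$ and an arbitrary labelling $y$ of $F$, and asks for $y(m_t)$ at every step $t\ge1$. The label can be the most frequent continuation of the match, or it can say whether a dictionary word has just ended.

An *architecture* fixes all sizes and a fixed-point format in which a weight has $\omega$ bits and magnitude at most $2^\omega$. It *solves suffix matching of size $N$ at cost $w$* if:

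- a step reads at most $w$ bits of weights; and
- for every suffix task with $|Z|\le N$, some weights make the correct label the unique largest logit at every step of every input, even when vectors of total norm at most $2^{-w}$ are added to the states during the run.

A perturbation is added immediately after the update of the state concerned. Arithmetic is otherwise exact. The tolerance stops a model from hiding its whole input in the digits of one real number.

## 4 The cost of suffix matching

Proofs are in Appendix A.

### 4.1 Two routed layers suffice

**Theorem 1 (Suffix matching).** *An architecture with two routed layers solves suffix matching of size $N$ at cost $O(\log^6N)$. It has width $O(\log^2N)$, block size $2$, router depth $O(\log^3N)$ and weights of $O(\log N)$ bits. Its routers have $N^{O(1)}$ distinct subtrees. For a constant $a$, it remains correct at all lengths if every update is perturbed by up to $N^{-a}$.*

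In particular, the states may be rounded to $O(\log N)$ bits per coordinate after every step.

The token layer keeps a fading fingerprint of the input at each scale $2^j$. The first router raises an *alarm* at a scale whose fingerprint resembles no substring of the corpus. A single resemblance may be accidental. However, linearity forces resemblances at consecutive steps to fit together, so $2^j$ steps without an alarm certify that those $2^j$ symbols occur in the corpus.

The first routed layer keeps one register per scale. An alarm resets it to a guess of the recent input, and every other step appends the token. The second router works down the scales. If the last alarms at two adjacent scales are close, the text between them is simple enough to decode. If they are far apart, the guess made at the later alarm was correct, and its register contains the whole match.

### 4.2 One routed layer does not

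**Theorem 2 (Depth).** *An architecture with one routed layer that solves suffix matching of size $N$ has cost $\Omega(N^{1/10})$.*

For every token layer, some pattern in a short fixed list makes it confuse many different preceding blocks. The router then cannot tell these blocks apart, and the logits are affine in what the routed layer remembers about them.

### 4.3 What the lookup must control

Experts are *output-only* if $A_r=0$ in every routed layer. This is Santoni's analogue of memory layers (Lample et al., 2019). Routing is *token-only* if every router ignores the layer below. Transitions are *shared* if all experts of a routed layer have the same $A_r$, while keeping their own inputs and readouts. The token layer is unrestricted in all three cases.

**Theorem 3 (Outputs and tokens).** *With output-only experts, or with token-only routing, suffix matching of size $N$ has cost at least $(N-1)/4$ for any number of layers. This holds even without the noise requirement.*

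**Theorem 4 (Shared transitions).** *With $L$ routed layers and shared transitions, suffix matching of size $N$ has cost at least $cN^{1/(4L+5)}$, for an absolute constant $c>0$. Conversely, let $2\le L\le\log_2N$ and $k=\lceil N^{1/(L-1)}\rceil$. Then shared transitions achieve cost $O(Lk^2\log^4N)$ with router depth $O(k\log N)$.*

With shared transitions, cost $O(\log^7N)$ is therefore reached with $O(\log N/\log\log N)$ layers, and every polylogarithmic cost needs that order of depth. Taking $L=\lfloor\log_2N\rfloor$ gives $D=O(\log N)$, so at that depth even the complete trees have polynomial size.

## 5 Conclusion

The exponential saving from recurrent experts extends to longest-suffix prediction on any corpus. Two routed layers achieve it, and one cannot. The saving disappears if the corpus is consulted only for outputs or only by token, and it needs nearly logarithmic depth if lookups cannot change the transition.

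**Limitations.** We prove that suitable weights exist, not that training finds them. The storage polynomial in Theorem 1 has a large degree, and that model takes $2^{O(\log^3N)}$ space if its trees are stored in full. We do not obtain near-linear storage for $n$-gram labels, and we have not optimised the exponents. The lower bounds do not predict losses on natural text.

## A Proofs

**Conventions.** We write $x_{(s,t]}=x_{s+1}\cdots x_t$. Two words *agree on their last $\ell$ symbols* if they do so after padding on the left with zeros, which are not tokens.

In the constructions $U_r=0$, and only the last layer has a nonzero readout. Every layer has a coordinate $\kappa$ with transition $0$ and input $1$. As in Santoni (2026), a node can then test $h_i-\theta h_\kappa>0$ despite the normalisation, so routers can compare $h_i/h_\kappa$ with thresholds. They read the token from a binary embedding. Multiplication by a complex number of modulus at most $1$ is a valid transition on a block of size $2$. Trees are padded to a common depth.

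### A.1 Fingerprints

In Sections A.1–A.3 we assume that every token occurs in $Z$. Appending the tokens to $Z$ increases $N$ by $V$, and the new match determines the old one.

Let $F^i$ be the set of concatenations of $i$ words of $F$. It grows with $i$ and is closed under taking suffixes. Let $J$ be least with $2^{J+1}>N$, and put $\Lambda=2^{J+3}$. Fix a power of two $K=N^{O(1)}$ with

$$K\ge\max\{(N^2+1)^{17},\ 2V\Lambda\},$$

so that $|F^{17}|\le K$. Put $\varepsilon=K^{-10}$.

For a word $u=u_1\cdots u_s$, let $u(\zeta)=\sum_{i<s}u_{s-i}\zeta^i$. Appending a token $a$ gives $(ua)(\zeta)=\zeta u(\zeta)+a$. Complex vectors carry the maximum norm.

**Lemma 5.** *Let $1\le\ell\le\Lambda$ and $d=2\log_2K$. There are $\zeta_1,\dots,\zeta_d$ of modulus at most $1-1/K$ such that $\psi_\ell(u)=(u(\zeta_i))_{i\le d}$ has norm at most $K$ for every word $u$, and:*

*(a) any two words that agree on their last $2\ell$ symbols have $\|\psi_\ell(u)-\psi_\ell(v)\|\le K^{-11}$;*

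*(b) two words of $F^{17}$ that do not agree on their last $\ell$ symbols have $\|\psi_\ell(u)-\psi_\ell(v)\|\ge K^{-7}$.*

*Proof.* Draw the $\zeta_i$ independently and uniformly from the circle of radius $\rho=K^{-6/\ell}$. We have $1-\rho\ge1-2^{-1/\ell}\ge1/(2\ell)\ge1/K$. A polynomial with coefficients in $[-V,V]$ therefore has modulus at most $2V\ell\le K$ on this circle. In (a), $u(\zeta)-v(\zeta)$ is $\zeta^{2\ell}$ times such a polynomial, and $\rho^{2\ell}=K^{-12}$.

In (b), $u(\zeta)-v(\zeta)=\zeta^if(\zeta)$ with $i<\ell$ and $|f(0)|\ge1$. By Jensen's formula, $\log|f|$ has nonnegative mean on the circle. It never exceeds $\log K$, so it is below $-\log K$ with probability at most $1/2$. Each coordinate thus separates $u$ from $v$ by $\rho^\ell/K=K^{-7}$ with probability at least $1/2$. There are fewer than $K^2=2^d$ pairs, so some choice separates them all. ∎

*Cells.* Fix $\ell$ and one of the $2d$ real coordinates. For each $u\in F^{17}$, choose an interval $(a,a+3\varepsilon]$ with $a\in\varepsilon\mathbb Z$ that contains all numbers at distance less than $\varepsilon$ from that coordinate of $\psi_\ell(u)$. The union of these intervals has at most $K$ components, each of length at most $3K\varepsilon$.

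The *cell* of $u$ is the product, over the coordinates, of the components containing $\psi_\ell(u)$. Cells are equal or disjoint. Every point in the cell of $u$ is within $5K\varepsilon$ of $\psi_\ell(u)$.

A router finds the cell of a vector, or learns that there is none, by binary search on each coordinate in turn. It stops as soon as no cell remains possible. At most $K$ branches survive each coordinate, so this *lookup* has depth $O(\log^2N)$ and $N^{O(1)}$ nodes.

An *observation* of a word $x$ is any vector within $\varepsilon/2$ of $\psi_\ell(x)$.

**Lemma 6.** *Let $x$ be any word.*

*(a) If $x$ and $u\in F^{17}$ agree on their last $2\ell$ symbols, every observation of $x$ lies in the cell of $u$.*

*(b) Words of $F^{17}$ with the same cell agree on their last $\ell$ symbols.*

*(c) Let $u,v\in F$ and let $a$ be a token. If an observation of $x$ lies in the cell of $u$, and an observation of $xa$ lies in the cell of $v$, then $ua$ and $v$ agree on their last $\ell$ symbols.*

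*Proof.* Part (a) follows from Lemma 5(a), since $K^{-11}+\varepsilon/2<\varepsilon$. Part (b) follows from Lemma 5(b), since $5K\varepsilon<K^{-7}$.

For (c), appending $a$ to two words does not increase the distance between their fingerprints. Hence

$$\|\psi_\ell(ua)-\psi_\ell(v)\|\le\|\psi_\ell(u)-\psi_\ell(x)\|+\|\psi_\ell(xa)-\psi_\ell(v)\|\le11K\varepsilon<K^{-7}.$$

Both $ua$ and $v$ lie in $F^{17}$, so Lemma 5(b) applies. ∎

### A.2 Alarms

*Token layer.* It holds $\psi_{2^j}(x_{(0,t]})$ for $j=0,\dots,J+1$. For now we assume that the first router sees observations of these fingerprints. Section A.3 verifies this.

*First router.* Scale $j<J$ *passes* at step $t$ if the observed $\psi_{2^j}$ lies in the cell of some $u\in F$ that ends with $x_t$. Scale $J$ never passes. The router examines the scales in increasing order and finds the least scale $j_t$ that does not pass. We say that all scales from $j_t$ to $J$ *raise an alarm* at step $t$.

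The router then looks up the observed $\psi_\ell$ for $\ell=2^{j_t+1}$. If it lies in the cell of some $u\in F^8$, the *guess* $g_t$ consists of the last $\min(\ell,|u|)$ symbols of $u$. This is well defined by Lemma 6(b). Otherwise $g_t$ is empty. In both cases $g_t\in F^8$ and $|g_t|\le2^{J+1}$.

By convention, every scale raises an alarm at step $0$, with $j_0=0$ and $g_0$ empty.

**Lemma 7.**

*(a) If scale $j$ raises an alarm at step $s$, then $|m_s|<2^{j+1}$.*

*(b) If scale $j$ raises no alarm in $(s,s']$ and $s'-s\le8\cdot2^j$, then $x_{(s,s']}\in F^8$.*

*(c) Let $j=j_s$. Suppose that $j=0$, or that scale $j-1$ raises no alarm in $(s-2^{j+2},s]$. Then $g_s$ consists of the last $\min(2^{j+1},s)$ symbols of $x_{(0,s]}$.*

*Proof.* (a) Suppose $|m_s|\ge2^{j+1}$. Then $j<J$, and by Lemma 6(a) every scale up to $j$ passes with $u=m_s$. So $j_s>j$.

(b) By cutting the interval into eight parts, it suffices to show that $x_{(s,s']}\in F$ when $0<s'-s\le2^j$. For $\tau\in(s,s']$, let $u_\tau\in F$ witness that scale $j$ passes at step $\tau$. We claim that $u_\tau$ ends with $x_{(s,\tau]}$.

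For $\tau=s+1$ this is part of the definition of passing. By Lemma 6(c), $u_\tau x_{\tau+1}$ and $u_{\tau+1}$ agree on their last $2^j$ symbols, which gives the inductive step. Thus $x_{(s,s']}$ is a suffix of $u_{s'}$ and lies in $F$.

(c) The last $\min(2^{j+2},s)$ input symbols form a word of $F^8$. For $j=0$ this holds because every token is in $F$, and for $j\ge1$ it follows from (b). Now apply Lemma 6(a) and (b) with $\ell=2^{j+1}$. ∎

### A.3 Two routed layers

*Proof of Theorem 1.* At step $t$, let $\tau_j\le t$ be the last alarm of scale $j$, and put

$$a_j=t-\tau_j,\qquad v_j=x_{(\tau_j,t]},\qquad R_j=g_{\tau_j}v_j.$$

Then $a_0\ge a_1\ge\dots\ge a_J=0$.

*First routed layer.* For each $j\le J$ it holds $\psi_\Lambda(R_j)$ and a timer $\sum_{i<a_j}(1-1/\Lambda)^i$. Its expert is determined by $(x_t,j_t,g_t)$.

- For $j<j_t$, it applies $h\mapsto\zeta_ih+x_t$ to the fingerprint and $h\mapsto(1-1/\Lambda)h+1$ to the timer.
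- For $j\ge j_t$, it has transition $0$ and writes $\psi_\Lambda(g_t)$ and $0$.

The zero initial state is correct for step $0$. The timer increases with $a_j$, by at least $1/4$ per step while $a_j\le\Lambda$. A router can therefore read $\min(a_j,\Lambda)$ with $O(\log N)$ tests.

*Second router.* It runs rounds $j=J,J-1,\dots$ until it stops. The invariant at the start of round $j$ is

$$v_j\in F^9\qquad\text{and}\qquad a_j\le3\cdot2^{J+1}.$$

This holds for $j=J$ because $v_J$ is empty. The invariant gives $R_j\in F^{17}$ and $|R_j|\le\Lambda$, so by Lemma 6(a) and (b) one lookup recovers $R_j$ exactly. The timer gives $a_j$ and hence $v_j$. If $j\ge1$, the router also reads $\min(a_{j-1},\Lambda)$. When $v_j\in F$ we have $a_j+2^{j+2}<3\cdot2^{J+1}<\Lambda$, so it can distinguish the following cases.

1. *$v_j\notin F$.* Since $F$ is closed under suffixes, $m_t$ is a suffix of $v_j$. The router stops.
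2. *$v_j\in F$, and either $j=0$ or $a_{j-1}\ge a_j+2^{j+2}$.* Then $j$ is the least scale that raises an alarm at $\tau_j$, and Lemma 7(c) applies. So $R_j$ is the suffix of the input of length $\min(2^{j+1}+a_j,t)$. The part of $m_t$ up to step $\tau_j$ lies in $F$, so by Lemma 7(a) it is shorter than $2^{j+1}$. Hence $m_t$ is a suffix of $R_j$, and the router stops.
3. *Otherwise.* Here $\tau_j-\tau_{j-1}<8\cdot2^{j-1}$, and scale $j-1$ raises no alarm after $\tau_{j-1}$. Lemma 7(b) gives $x_{(\tau_{j-1},\tau_j]}\in F^8$, so $v_{j-1}\in F^9$. Also $a_{j-1}<a_j+2^{j+2}<3\cdot2^{J+1}$. The invariant holds for round $j-1$.

Round $0$ always stops. On stopping, the router knows a suffix of the input that contains the match, so it knows $m_t$. The selected expert sends $h_\kappa$ to the logit of $y(m_t)$ and gives all other labels logit $0$.

*Rounding and noise.* Round the real and imaginary parts of all multipliers and inputs towards zero to multiples of $K^{-14}$. Allow a perturbation of $K^{-14}$ in every update. Compare each of the first two layers with the exact layer that uses the same sequence of experts.

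Exact coordinates have modulus at most $K$, so each step adds an error of at most $3K^{-13}$. Every multiplier has modulus at most $1-1/K$, so the error never exceeds $3K^{-12}$. Division by $h_\kappa=1\pm K^{-14}$ adds at most $K^{-12}$. The total is below $\varepsilon/2$. Both routers therefore see observations, which is all that the argument above requires.

*Resources.* A layer holds $O(\log N)$ fingerprints with $O(\log N)$ coordinates each. A router makes $O(\log N)$ lookups, so $D=O(\log^3N)$. All weights and thresholds have $O(\log N)$ bits. A step reads $O(Dn\omega)=O(\log^6N)$ bits, and we may take $2^{-w}\le K^{-14}$.

When the first router starts a lookup, its remaining subtree depends only on $x_t$, the scale, and whether it is testing or guessing. When the second router starts a round, its remaining subtree depends only on $j$. Each lookup or round has $N^{O(1)}$ nodes, and padding multiplies the number of distinct subtrees by at most $D+1$. So there are $N^{O(1)}$ distinct subtrees. ∎

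### A.4 Forgetting in the token layer

Sections A.4–A.7 use two tokens and two labels, each renamed $0$ and $1$. Fix an architecture of cost $w$. Then $n\le w$, $L+1\le w$, and every additive input has norm $2^{O(w)}$. On binary inputs there are at most $2^{2w}$ different token layers.

Put $k=\gamma w^4$ for a large absolute integer $\gamma$. Given a horizon $T\le k^w$, put $\mu=2^{-w}/(wT)$. Call a run *admissible* if it is perturbed only in its first $T$ steps, by at most $\mu$ per layer and step. The model must be correct on all admissible runs.

Transitions are non-expanding, so during the first $T$ steps the states stay in a ball of radius $G=T2^{O(w)}$. Note that $\log(G/\mu)=O(w\log k)$. Let $\Phi_u$ be the affine map that the token layer applies on reading $u$. Rounding coordinates and coefficients to a grid gives a number $B=O(w^3\log k)$ with two properties:

- the ball splits into at most $2^B$ sets of diameter at most $\mu$;
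- the maps $\Phi_u$ with $|u|\le T$ split into at most $2^B$ *classes*, and two maps in one class differ by at most $\mu$ everywhere on the ball.

We choose $\gamma$ so that $k\ge2B$ for every $w$.

**Lemma 8.** *Let $q\ge1$ and $kq\le T$. There is a set $\Pi$ of at most $2w+1$ binary words of length $T$ with the following property. For every token layer, some $\pi\in\Pi$ has a prefix $z$ for which there are a set $\mathcal U\subseteq\{0,1\}^q$ with $|\mathcal U|>2^{q-1}$ and words $p_u$, $u\in\mathcal U$, such that all the words $p_uuz$ have length $kq$ and have their maps in one class.*

*Proof.* Fix a token layer, and call $z$ *good* if such a set and such words exist. Let $X=X_1\cdots X_k$ consist of independent uniform blocks of $q$ bits, and let $\sigma$ be the class of $\Phi_X$. Let $b_i$ be the fraction of words of length $(k-i)q$ that are not good.

If $z$ is not good, then given $\sigma$ and $X_{>i}=z$, the block $X_i$ takes at most $2^{q-1}$ values. The chain rule for entropy gives

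$$kq-B\le H(X\mid\sigma)=\sum_{i=1}^kH(X_i\mid\sigma,X_{>i})\le\sum_{i=1}^k(q-b_i).$$

So some $b_i$ is at most $B/k\le1/2$, and a uniform word of length $T$ has a good prefix with probability at least $1/2$.

Draw $2w+1$ such words independently. The probability that they all fail for some token layer is at most $2^{2w}2^{-2w-1}<1$. ∎

### A.5 One routed layer

We use the following theorem of Forster (2002). If $S$ is an $a\times b$ matrix with entries $\pm1$, every real matrix with the same strict signs has rank at least $\sqrt{ab}/\|S\|_2$.

*Proof of Theorem 2.* Let $q$ be least with $2^{q-1}\ge(w+1)^2$, let $T=kq\le k^2\le k^w$, and take $\Pi$ from Lemma 8.

*Task.* The corpus concatenates all words $u\pi v$ with $u,v\in\{0,1\}^q$ and $\pi\in\Pi$. Its length is at most $(2w+1)4^q(k+2)q=O(w^{10})$. If the input ends with such a word, the label is $\langle u,v\rangle\bmod2$, and otherwise it is $0$. These words have equal lengths and lie in $F$, so the label is a well-defined function of the match. It suffices to show that no weights solve this task.

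*Runs.* Suppose some weights do, and take $\pi,z,\mathcal U$ and $p_u$ for their token layer. Consider the inputs $p_uu\pi v$ with $u\in\mathcal U$. At step $T$ the model has read $p_uuz$. A perturbation of norm at most $\mu$ makes the token-layer state at this step the same for all $u$. Let $h_u$ be the state of the routed layer after the step.

*Rank.* From then on, the tokens, the token-layer states, the routes and the additive inputs depend only on $v$. The final logit of label $0$ minus that of label $1$ is therefore $\langle\phi_v,h_u\rangle+\theta_v$ for some $\phi_v$ and $\theta_v$. As a matrix indexed by $(u,v)$, this has rank at most $n+1\le w+1$.

Its signs form the matrix $S_{uv}=(-1)^{\langle u,v\rangle}$, whose rows are orthogonal with norm $2^{q/2}$. Forster's theorem gives rank at least $\sqrt{|\mathcal U|}>w+1$, a contradiction. ∎

### A.6 Output-only experts and token-only routing

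*Proof of Theorem 3.* For each of the $2^{N-1}$ binary words $Z$ of length $N$ that end in $1$, take a model whose label is $1$ exactly when the match is $Z$.

*Token-only routing.* On binary inputs the model reads at most $2w$ bits altogether. These bits determine its outputs and hence $Z$, so $2w\ge N-1$.

*Output-only experts.* Record the two token-layer experts, the bits read in the last step on input $Z$, and the branches taken in that step. The record has a fixed length of at most $4w$ bits.

Suppose that $Z\ne Z'$ have the same record, and run both models on input $Z'$. Their token layers reach the same state, and their routed layers retain nothing from earlier steps. In the last step, the model for $Z'$ follows the recorded paths. The two models hold equal weights along those paths and in the experts at their ends.

By induction along the paths, both models take the same branches and compute the same states. So the model for $Z$ outputs $1$ on $Z'$, which is wrong. The records are therefore distinct, and $4w\ge N-1$. ∎

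### A.7 Shared transitions: lower bound

*Proof of Theorem 4, lower bound.* Take $T=k^{L+1}$, and take $\Pi$ from Lemma 8 with $q=1$. The corpus concatenates the words $1\pi$ with $\pi\in\Pi$, and the label says whether the input ends with one of them. Suppose that some weights solve this task, and take $\pi$ for their token layer.

*Claim.* Let $0\le l\le L$. Every admissible run of layers $0,\dots,l$ of length at most $T-k^{l+1}$ has two admissible continuations of length $k^{l+1}$ such that:

- they end in identical states of layers $0,\dots,l$; and
- their inputs end in $0z$ and $1z$, for one prefix $z$ of $\pi$.

*Step 1 (token layer).* For $l=0$, Lemma 8 gives $\mathcal U=\{0,1\}$. Use the words $p_00z$ and $p_11z$. The final states are within $\mu$, and one perturbation makes them equal.

*Step 2 (a collision).* For $l\ge1$, apply the claim for $l-1$ successively $k$ times. This gives $k$ consecutive slots of length $k^l$, each with two options that leave the layers below $l$ in identical states. All $2^k$ sequences of options are therefore admissible.

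Leave layer $l$ unperturbed during the slots. Since $k>B$, two different sequences end with states of layer $l$ within $\mu$ of each other.

*Step 3 (changing the ending).* Consider the last slot in which these sequences differ. Its options end in $0z$ and $1z$. Let $\Delta$ be the difference between the two states of layer $l$ after this slot, and let $s$ steps remain.

On any common continuation the lower layers stay identical, so layer $l$ receives equal additive inputs in the two runs. Its transition $A$ is shared, so the final difference is $A^s\Delta$ whatever the continuation is. Step 2 shows that $\|A^s\Delta\|_2\le\mu$.

Replace the last $s$ steps of both runs by the $s$ symbols that follow $z$ in $\pi$, without perturbations. These symbols exist because $|z|+s<k^{l+1}\le T$. One final perturbation of layer $l$ removes the difference, which proves the claim.

*Step 4 (contradiction).* Apply the claim with $l=L$ to the empty run, and append the rest of $\pi$, which is nonempty. The two runs give equal logits. One input ends in $1\pi$ and has label $1$, while the other ends in $0\pi$ and has label $0$.

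The corpus must therefore be longer than $N$, so

$$N<(2w+1)(k^{L+1}+1)\le(6\gamma w)^{4L+5}.\qquad∎$$

### A.8 Shared transitions: construction

*Proof of Theorem 4, upper bound.* Here $k=\lceil N^{1/(L-1)}\rceil$.

*Token layer.* We use the counter of Santoni (2026). It holds $t$ modulo each of the first few primes, whose product $M$ satisfies $N\le M\le N^{O(1)}$. A residue $i$ is stored as $\mathbf e_i-\mathbf e_0$ and is updated by a cyclic shift and a constant input. This takes width $O(\log^2N)$ and blocks of size $O(\log N)$. A router reads $t\bmod M$ with $O(\log N)$ tests of constant margin, one for each bit of each residue.

*Invariant.* Let $\ell_l=\min(k^{l-1},N)$, and let $m^{(l)}_t$ be the longest suffix of the input in $F$ of length at most $\ell_l$. The expert selected in layer $l$ will determine $t\bmod M$ and $m^{(l)}_t$. For $l=1$ the router only needs the counter and $x_t$. For $l=L$ we have $m^{(L)}_t=m_t$, so the expert can output the label.

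*Routed layer $l<L$.* Give the words of $F$ binary codes of length $O(\log N)$, with code zero for the empty word. The layer writes the codes of $t\bmod M$ and $m^{(l)}_t$ into coordinates with transition $0$.

Cut the cycle $\mathbb Z_M$ into $\lceil M/\ell_l\rceil$ nearly equal arcs. Their lengths lie between $\ell_l/3$ and $\ell_l$. Call a step a *sample step* if it falls on an endpoint of an arc.

At sample steps, the layer also adds the code of $m^{(l)}_t$ to coordinates with a fixed decay $\delta\in[e^{-5/\ell_l},e^{-4/\ell_l}]$ of $O(\log N)$ bits. All experts of the layer have the same transition.

*Next router.* A decaying coordinate equals $\sum_ib_i\delta^{t-t_i}$, where $t_1>t_2>\cdots$ are the sample steps up to $t$ and the $b_i$ are bits. Steps before the input count as samples of the empty word. Consecutive coefficients shrink by a factor of at least $3$, so each is at least twice the sum of all older ones.

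Router $l+1$ reads $t\bmod M$, which determines the coefficients. It then reads $b_1,b_2,\dots$ in turn, by comparing the coordinate with the part already known plus three quarters of the next coefficient.

In this way it obtains $m^{(l)}_t$ and all samples from the last $\ell_{l+1}$ steps. There are at most $3k+1$ of these, and their coefficients are at least $e^{-5k}$. This takes $O(k\log N)$ tests with margin $2^{-O(k)}$.

*Induction.* Each recovered word is a segment of the input that ends at a known distance from $t$. Let $\tau$ be a position in $m^{(l+1)}_t$. Let $s$ be the first sample step in $[\tau,t]$, or $s=t$ if there is none. Then $x_\tau\cdots x_s$ lies in $F$ and has length at most $\ell_l$, so $m^{(l)}_s$ covers $\tau$.

The recovered segments thus reveal a suffix of the input that contains $m^{(l+1)}_t$, and this suffix determines $m^{(l+1)}_t$.

*Resources.* Weights of $O(k+\log N)$ bits suffice, so a step reads $w=O(Lk^2\log^4N)$ bits. Transitions are non-expanding, so perturbations of total norm $2^{-w}$ move each state by at most $2^{-w}$ while the routes are unchanged. For a large enough constant in $w$, this is too small to change any test or prediction. ∎
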